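# Using an Exact Threshold to Decide When Combining Randomized and Non-randomized Studies Shortens a Confidence Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Karmakar, Vandeleest and Schwarz combine a randomized trial with an observational study by multiplying two sensitivity analysis $p$-values. Their main theorem states that the combined confidence interval is eventually strictly shorter than both single-study intervals. As printed, the theorem is false. We replace it by a necessary and sufficient condition for its conclusion, which holds at every sample size and is proved in a few lines. From this condition we recover the conclusion for their large-sample procedure when the two studies have comparable sizes, and we find how unequal the sizes may be. We also give a counterexample to their coverage theorem for the observational study, with a short proof of two corrected versions.

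*Keywords:* Causal inference, Fisher's combination, matched sets, sensitivity analysis.

## 1 Introduction

### 1.1 Two studies and one confidence limit

A randomized controlled trial (RCT) protects against confounding but may enroll an unrepresentative group. An observational study (OS) can represent the target population but may be confounded. Yu, Karmakar, Vandeleest and Schwarz (2024), henceforth YKVS, bound each bias with its own sensitivity parameter. They then invert Fisher's (1932) combination of the two resulting $p$-values. When is this interval shorter than the better of the two intervals already available?

Earlier work approaches the question from several directions. One line studies the Bahadur efficiency of Fisher's method (Littell and Folks, 1973) and of the confidence distributions built from it (Singh, Xie and Strawderman, 2005). A second studies the estimates and intervals that combination rules produce from two trials (Pawel, Roos and Held, 2025). Closest in purpose, Balaji and Lehmann (2026) determine when the best convex combination of two estimated bounds gives a tighter Wald limit than either bound alone. For Fisher's rule, Theorem 5 of YKVS asserts a strict improvement whenever the two single-study limits converge to the same value as the confidence level tends to one. We know of no proof other than theirs, which uses a chi-squared concentration inequality, an auxiliary parameter and four side conditions.

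**That theorem cannot be proved as printed, because it is false** (Proposition 1). We prove the following in its place.

- Theorem 1 characterizes the cases in which its conclusion holds, so it covers every true instance of the claim. The proof evaluates the product of the $p$-values at one point.
- Theorem 2 obtains the conclusion for the large-sample $p$-values of YKVS. It uses their assumption, a standard sampling condition and a restriction on the ratio of the sample sizes. The order of this restriction cannot be improved.

The ingredients of Theorem 1 are classical. In particular, solving Fisher's criterion for the second $p$-value is familiar from two-stage trials (Bauer and Köhne, 1994).

A short interval must also cover its target. For the OS, YKVS obtain coverage from their Theorem 1. Section 4 shows that this result also needs correction, for a reason that Fogarty (2023) identified for the sample average effect. All our references to YKVS are to the arXiv text.

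### 1.2 An illustration from the primate data

For maternal weight six months after delivery, YKVS report the 95% intervals $[-0.49,0.54]$ from the RCT, $[-0.24,0.05]$ from the OS and $[-0.25,0.08]$ from the combination. As they observe, the combined interval is slightly longer than the OS interval. We will see that such a loss can persist in arbitrarily large samples when one study is much more precise than the other.

## 2 Notation and Framework

The target $\beta^\star$ is the average treatment effect on the treated in the OS population. Let $k\in\{o,r\}$ index the OS and the RCT. Study $k$ supplies a $p$-value $p^k(\beta)$ for testing $\beta^\star=\beta$ against $\beta^\star<\beta$. This is the direction that yields upper confidence limits; negating the outcomes gives the other. The single-study and combined limits are

$$
U^k=\sup\{\beta:p^k(\beta)\ge\alpha\},\qquad U^c=\sup\{\beta:p^o(\beta)p^r(\beta)\ge\kappa_\alpha\},
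$$

where $\kappa_\alpha=\exp(-\chi^2_{4;1-\alpha}/2)$ and $\chi^2_{4;1-\alpha}$ is the $(1-\alpha)$ quantile of $\chi^2_4$. Write

$$
m=\min(U^o,U^r),\qquad q=\max\{p^o(m),p^r(m)\},\qquad \ell=\log(1/\alpha).
$$

Thus $q$ is the $p$-value that the study with the larger limit assigns to the smaller limit.

Asymptotic statements concern a sequence of pairs of studies indexed by $s$. Both sample sizes tend to infinity, possibly at different rates, and $\alpha=\alpha_s\to0$. We usually suppress $s$. The following is Assumption 4 of YKVS.

**Assumption 1.** (i) Both $p$-values are nonincreasing in $\beta$. (ii) Both are continuous in $\beta$. (iii) $U^o$ and $U^r$ converge to a common finite limit.

YKVS add that both $p$-values tend to zero above the common limit, which follows from (iii). They do not specify a mode of convergence, and we use convergence in probability unless we say otherwise. Their Theorem 5 claims that Assumption 1 and their two sensitivity models imply

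$$
U^c<\min(U^o,U^r)\tag{1}
$$

for all large $s$.

Section 3 determines when (1) holds, and Section 4 treats coverage. The proofs are in the Supplementary Materials.

## 3 Efficiency: An Exact Threshold for the Combined Limit

### 3.1 A necessary and sufficient condition

**Theorem 1.** *Fix $\alpha\in(0,1)$. Let $p^o$ and $p^r$ be continuous and nonincreasing, and let $m$ be finite. Then*

$$
U^c<\min(U^o,U^r)\quad\Longleftrightarrow\quad q<\rho_\alpha:=\frac{1}{1+\chi^2_{4;1-\alpha}/2},
$$

*and $U^c>m$ whenever $q>\rho_\alpha$. Moreover, $\rho_\alpha\ell<1$, and $\rho_\alpha\ell\to1$ as $\alpha\to0$. Hence (1) holds for all large $s$ if $\limsup_s q_s\ell_s<1$, and it fails for every $s$ with $q_s\ell_s\ge1$.*

The theorem is deterministic. It uses neither the sensitivity models nor Assumption 1(iii). It also shows what that assumption misses: the two limits must be close relative to the scale on which the $p$-values change.

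For example, $\rho_{0.05}\approx0.174$ and $\rho_{0.025}\approx0.152$. Suppose two normal-theory intervals have the same center and a ratio $\lambda\le1$ of standard errors. At $\alpha=0.025$ we have $q=1-\Phi(1.96\lambda)$, so combining helps exactly when $\lambda$ exceeds about $0.52$.

### 3.2 The two sensitivity analysis $p$-values

We now apply Theorem 1 to the procedure of YKVS, with fixed sensitivity parameters $\Gamma\ge1$ and $\Delta\ge0$.

The OS has $I$ matched sets. Set $i$ contains $J_i\ge2$ units, exactly one of which is treated. Unit $ij$ has treatment indicator $Z_{ij}$, effect $\tau_{ij}=Y_{ij}(1)-Y_{ij}(0)$ and observed outcome $Y_{ij}=Y_{ij}(0)+Z_{ij}\tau_{ij}$. Probabilities are conditional on the matched design. Let $\mathcal F$ collect the potential outcomes and all covariates, observed or not, and put $\eta_{ij}=\Pr(Z_{ij}=1\mid\mathcal F)$. The model of Rosenbaum (2002) requires

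$$
(\eta_{i1},\dots,\eta_{iJ_i})\in\mathcal P_i:=\Big\{\pi:\ \pi_j>0,\ \sum_j\pi_j=1,\ \pi_j\le\Gamma\pi_{j'}\text{ for all }j,j'\Big\}.\tag{2}
$$

As checked in Supplement S1, the statistic of YKVS for set $i$ is

$$
W_i(\beta)=\frac{J_i}{J_i-1}\,\min_{\pi\in\mathcal P_i}\sum_j(Z_{ij}-\pi_j)(\beta Z_{ij}-Y_{ij}).\tag{3}
$$

Let $M^o(\beta)$ and $S^o(\beta)$ be the sample mean and sample standard deviation of the $W_i(\beta)$, and set $n_o=I$.

The RCT, of size $n_r$, gives an estimate $\hat\beta^r$ with standard error $\hat\sigma/\sqrt{n_r}$. Its sensitivity model says that the estimand of $\hat\beta^r$ lies within $\Delta$ of $\beta^\star$. Put $M^r(\beta)=\beta-\Delta-\hat\beta^r$ and $S^r(\beta)=\hat\sigma$. Both $p$-values then have the form

$$
p^k(\beta)=1-\Phi\{G^k(\beta)\},\qquad G^k(\beta)=\inf_{\beta'\ge\beta}\frac{\sqrt{n_k}\,M^k(\beta')}{S^k(\beta')}.\tag{4}
$$

A ratio with zero denominator is read as $+\infty$, $0$ or $-\infty$, according to the sign of the numerator. YKVS also offer a Monte Carlo $p$-value for the RCT, but it is a step function and so falls outside Assumption 1(ii).

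**Assumption 2.** For each $k$ there are constants $b^k$ and $\sigma_k>0$ such that $\sqrt{n_k}\,M^k(b^k)=O_p(1)$ and $S^k(b^k)\to\sigma_k$ in probability.

For the RCT, this says that $\hat\beta^r$ converges at the usual rate and $\hat\sigma$ has a positive limit. For i.i.d. matched sets, it holds at the root $b^o$ of $EW_i(\beta)=0$ whenever $W_i(b^o)$ has finite positive variance. We can view $b^k$ as the upper bound on $\beta^\star$ that study $k$ would give with unlimited data.

### 3.3 The role of the sample sizes

Let $n=\min(n_o,n_r)$ and $N=\max(n_o,n_r)$.

**Theorem 2.** *Let the $p$-values (4) satisfy Assumptions 1 and 2. Then (1) holds with probability tending to one in each of the following cases:*

*(a) $N/n$ is bounded;*

*(b) $b^o=b^r$ and $N/n=o(\ell/\log\ell)$.*

The order $\ell/\log\ell$ cannot be increased, even when neither study is biased.

**Proposition 1.** *Suppose there are no covariates and that $Y(1)=Y(0)\sim\mathrm{Normal}(0,1/2)$ independently across units. Let the OS have $N$ pairs and the RCT have $n$ pairs, with treatment assigned by a fair coin in each pair. Take $\Gamma=1$ and $\Delta=0$, so that both sensitivity models hold. If*

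$$
\ell=o(n)\qquad\text{and}\qquad \frac{N/n}{\ell/\log\ell}\to\infty,
$$

*then Assumptions 1 and 2 hold, but $\Pr\{U^c>\min(U^o,U^r)\}\to1$.*

One such sequence is $n=s$, $N=s^2$, $\alpha=1/s$. With nested samples, Assumption 1(iii) even holds almost surely. Theorem 5 of YKVS therefore fails under either reading of the convergence.

The error in the original proof is in its display (I). With $p=p^r(U^o)$ and auxiliary parameter $a$, the argument needs $a\log\alpha-2\log p-4>0$. That display has $\log(\alpha p)$ in place of $\log p$. This makes the fixed bound $p<e^{-10}$ appear sufficient, whereas the true threshold $\rho_\alpha$ tends to zero.

## 4 Validity: The Observational Study Under Heterogeneous Effects

Theorem 4 of YKVS applies Fisher's argument to two independent valid $p$-values, and we leave it unchanged. The OS input comes from their Theorem 1. In our sign convention, that theorem concerns the test that rejects $\beta$ when

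$$
\sqrt I\,M^o(\beta)>z_{1-\alpha}\,S^o(\beta),\tag{5}
$$

where $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$ and $\alpha<1/2$ is now fixed. It claims asymptotic level $\alpha$ at $\beta=\beta^\star$ under (2) and their Assumption S1. That assumption is met by i.i.d. sets of a fixed size with bounded potential outcomes and a nondegenerate treated-minus-control difference.

**Proposition 2.** *There are such i.i.d. sets, with $J_i=3$ and with (2) holding at $\Gamma=2$, for which (5) rejects $\beta^\star$ with probability tending to one.*

The test is instead valid for the weighted effect

$$
\beta_w=\frac{\sum_{i,j}E(w_{ij}\tau_{ij})}{\sum_{i,j}E(w_{ij})},\qquad w_{ij}=\frac{J_i}{J_i-1}\,\eta_{ij}(1-\eta_{ij}).
$$

These weights, and the expectation bound behind them, are due to Fogarty (2023, Proposition 1). To keep the target $\beta^\star$ under arbitrary heterogeneity, one may replace (3) by

$$
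W_i^\dagger(\beta)=\beta-\sum_jZ_{ij}Y_{ij}+\frac1{J_i-1}\sum_j(1-Z_{ij})\min(\Gamma Y_{ij},\,Y_{ij}/\Gamma).
$$

This is worst-case inverse probability weighting, in the spirit of Tan (2006) and Fogarty (2023, Section 5). It agrees with (3) at $\Gamma=1$. For $\Gamma>1$ it depends on the origin of the outcome scale and can be conservative.

**Theorem 3.** *Let the matched sets be independent, with integrable potential outcomes, and let (2) hold. Suppose the matched treated units represent the target, so that $I^{-1}\sum_{i,j}E(Z_{ij}\tau_{ij})=\beta^\star$. Take either $V_i=W_i(\beta_w)$ for all $i$ or $V_i=W_i^\dagger(\beta^\star)$ for all $i$, with sample mean $\bar V$ and sample standard deviation $S_V$. If $EV_i^4$ is uniformly bounded and $\liminf I^{-1}\sum_i\operatorname{Var}V_i>0$, then for $\alpha<1/2$,*

$$
\limsup_{I\to\infty}\Pr\big(\sqrt I\,\bar V>z_{1-\alpha}S_V\big)\le\alpha.
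$$

If effects are constant or $\Gamma=1$, then $\beta_w=\beta^\star$. In those cases the original test is valid for the original target. The moment conditions here replace Assumption S1 of YKVS and are not claimed to follow from it.

# Supplementary Materials

## S1 Details of the observational statistic

Drop the index $i$, and let $R_j=\beta Z_j-Y_j$ be the negated adjusted outcomes. The statistic of YKVS is

$$
\sum_j(Z_j-\tilde\eta_j)R_j-\frac1{J-1}\sum_j(\tilde\eta_j-Z_j)R_j=\frac J{J-1}\sum_j(Z_j-\tilde\eta_j)R_j.
$$

Here $\tilde\eta$ is the separable choice of Gastwirth, Krieger and Rosenbaum (2000). With the $R_j$ in increasing order, it maximizes $\sum_j\pi_jR_j$ among probability vectors proportional to $(1,\dots,1,\Gamma,\dots,\Gamma)$.

It also attains the maximum $\mu$ over all of $\mathcal P$. Indeed, $\mathcal P$ consists of the normalized vectors $g\in[1,\Gamma]^J$, so $\max_g\sum_jg_j(R_j-\mu)=0$. This maximum is attained by taking $g_j=\Gamma$ where $R_j>\mu$ and $g_j=1$ elsewhere. That vector has the stated form unless all $R_j$ are equal, in which case every vector is a maximizer. This gives (3).

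## S2 Proofs of the technical results

### S2.1 Proof of Theorem 1

Put $x=\chi^2_{4;1-\alpha}/2$. The variable $\chi^2_4/2$ has density $te^{-t}$, so $\alpha=(1+x)e^{-x}$. Thus $\kappa_\alpha=e^{-x}=\alpha\rho_\alpha$.

The continuous function $\min(p^o,p^r)$ is at least $\alpha$ to the left of $m$ and less than $\alpha$ to the right. It therefore equals $\alpha$ at $m$, so $p^o(m)p^r(m)=\alpha q$. Since $p^op^r$ is continuous and nonincreasing, $U^c<m$ exactly when $\alpha q<\alpha\rho_\alpha$, and $U^c>m$ when $\alpha q>\alpha\rho_\alpha$.

Finally, $\rho_\alpha\ell=\{x-\log(1+x)\}/(1+x)$, which is less than one and tends to one as $\alpha\to0$. Q.E.D.

### S2.2 Proof of Theorem 2

By Theorem 1, it suffices to show that $q\ell\to0$ in probability.

*Step 1: bounds on $G^k$.* By (3), $W_i$ is a minimum of affine functions of $\beta$. Their slopes are $J_i(1-\pi_j)/(J_i-1)$, where $j$ is the treated unit. Since $0<\pi_j\le\Gamma/(\Gamma+J_i-1)$, these slopes lie in $[1/\Gamma,2]$.

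Increasing $\beta$ by $u\ge0$ therefore increases $M^o$ by between $u/\Gamma$ and $2u$. It changes $S^o$ by at most $2u$, because the sample standard deviation is a seminorm and the increments of the $W_i$ lie in $[0,2u]$. Both statements hold trivially for $M^r$ and $S^r$.

Let $t=t_s$ be nonrandom, with $0<t\le\sigma_k/8$ and $\sqrt{n_k}\,t\to\infty$. By Assumption 2, with probability tending to one, $|M^k(b^k)|\le t/(2\Gamma)$ and $|S^k(b^k)-\sigma_k|\le\sigma_k/4$. On this event, for all $u\ge t$,

$$
\frac u{2\Gamma}\le M^k(b^k+u)\le3u,\qquad |S^k(b^k+u)-\sigma_k|\le\frac{\sigma_k}4+2u.
$$

Since $u/(5\sigma_k/4+2u)$ increases with $u$, we obtain

$$
\frac{\sqrt{n_k}\,t}{3\Gamma\sigma_k}\le G^k(b^k+t)\le\frac{6\sqrt{n_k}\,t}{\sigma_k}.\tag{S1}
$$

In the rest of the proof, inequalities between random quantities hold with probability tending to one.

*Step 2: locating $m$.* Put $z=z_{1-\alpha}$ and $h=z/\sqrt N$. Since $z^2\sim2\ell$, either (a) or (b) gives

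$$
nh^2/\log\ell\to\infty.\tag{S2}
$$

Also $h$ is bounded, because $U^r=\hat\beta^r+\Delta+z\hat\sigma/\sqrt{n_r}$ has a finite limit. Fix $c>0$ so small that $12c<\sigma_k$ and $2ch\le\sigma_k/8$ for both $k$ and all $s$. Taking $t=2ch$ in (S1) gives $G^k(b^k+2ch)<z$, so $U^k\ge b^k+2ch$ for both $k$. We claim that

$$
m\ge\max(b^o,b^r)+ch.\tag{S3}
$$

This is immediate if $b^o=b^r$. Otherwise we are in case (a). Suppose $h\to0$ along a subsequence. Then $z=o(\sqrt n)$ along it, and the lower bound in (S1) gives $U^k\le b^k+t$ for each small fixed $t$. Hence $U^k\to b^k$ along the subsequence for both $k$, contradicting Assumption 1(iii). So $\liminf h>0$. Assumption 1(iii) now gives $|U^o-U^r|\le ch$, and (S3) follows.

*Step 3: bounding $q$.* Use (S3), the monotonicity of $G^k$, and (S1) with $t=ch$. They give $G^k(m)\ge c'\sqrt n\,h$ for both $k$, with a constant $c'>0$. Thus $q\le\exp(-c'^2nh^2/2)$, which is $o(1/\ell)$ by (S2). Q.E.D.

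### S2.3 Proof of Proposition 1

The treated-minus-control differences are i.i.d. standard normal. Let $\bar D^k$ and $S^k$ be their sample mean and standard deviation in study $k$. Counting both studies in pairs, (4) becomes $G^k(\beta)=\sqrt{n_k}(\beta-\bar D^k)/S^k$.

The $p$-values are continuous and decreasing, and Assumption 2 holds with $b^k=0$ and $\sigma_k=1$. With $z=z_{1-\alpha}$ we have $z^2\sim2\ell=o(n)$, so

$$
U^k=\bar D^k+zS^k/\sqrt{n_k}\to0.
$$

For nested samples the convergence is almost sure, by the strong law. Thus Assumption 1 holds. However,

$$
G^r(U^o)=\frac{\sqrt n\,(\bar D^o-\bar D^r)}{S^r}+z\sqrt{\frac nN}\,\frac{S^o}{S^r}=o_p\big(\sqrt{\log\ell}\big).
$$

Hence, with probability tending to one,

$$
q\ge p^r(m)\ge p^r(U^o)\ge1-\Phi\big(\sqrt{\log\ell}\big)=\ell^{-1/2+o(1)}>1/\ell>\rho_\alpha.
$$

Theorem 1 then gives $U^c>m$. Q.E.D.

### S2.4 Proof of Proposition 2

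Let $Y(1)=0$ for every unit. Let $Y(0)$ take the values $-1$ and $2$, with probabilities $(2/3,1/3)$ among treated units and $(1/2,1/2)$ among controls. Then $\beta^\star=0$.

Form each set by drawing one treated unit and two controls independently and listing them in random order. The odds of treatment at $Y(0)=-1$ are twice those at $Y(0)=2$, so (2) holds with $\Gamma=2$.

The treated outcome is zero, so $W_i(0)=\frac32\min_{\pi\in\mathcal P_i}\sum_j\pi_jY_{ij}$. Its distribution is as follows.

| Outcomes, treated first | Probability | Minimizing $\pi$ | $W_i(0)$ |
|---|---|---|---|
| $(0,-1,-1)$ | $1/4$ | $(1,2,2)/5$ | $-6/5$ |
| $(0,-1,2)$ | $1/2$ | $(1,2,1)/4$ | $0$ |
| $(0,2,2)$ | $1/4$ | $(2,1,1)/4$ | $3/2$ |

Thus $M^o(0)\to3/40>0$ almost surely, while $S^o(0)$ stays bounded. So (5) rejects $\beta^\star=0$ with probability tending to one. Negating the outcomes gives the same failure in the direction stated by YKVS. Q.E.D.

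### S2.5 Proof of Theorem 3

We first show that $E\bar V\le0$. By (2), we may take $\pi_j=\eta_{ij}$ in (3), so

$$
W_i(\beta)\le\frac{J_i}{J_i-1}\sum_j(Z_{ij}-\eta_{ij})\{Z_{ij}(\beta-\tau_{ij})-Y_{ij}(0)\}.
$$

Given $\mathcal F$, the right side has mean $\sum_jw_{ij}(\beta-\tau_{ij})$. Hence $\sum_iEW_i(\beta_w)\le0$.

For $W_i^\dagger$, suppose unit $t$ is treated. Each control $j$ then satisfies $\min(\Gamma Y_{ij},Y_{ij}/\Gamma)\le(\eta_{ij}/\eta_{it})Y_{ij}(0)$. Averaging over $t$ with weights $\eta_{it}$ gives

$$
E\{W_i^\dagger(\beta)\mid\mathcal F\}\le\beta-\sum_t\eta_{it}Y_{it}(1)+\frac1{J_i-1}\sum_t\sum_{j\ne t}\eta_{ij}Y_{ij}(0)=\beta-\sum_j\eta_{ij}\tau_{ij}.
$$

Hence $\sum_iEW_i^\dagger(\beta^\star)\le0$.

Now put $v=I^{-1}\sum_i\operatorname{Var}V_i$. The fourth moments are bounded and $v$ stays away from zero. Lyapunov's theorem therefore shows that $\xi=\sqrt{I/v}\,(\bar V-E\bar V)$ is asymptotically standard normal. By the Chebyshev and Cauchy–Schwarz inequalities,

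$$
S_V^2=I^{-1}\sum_iEV_i^2-(E\bar V)^2+o_p(1)\ge v+o_p(1).
$$

Fix $\varepsilon\in(0,1)$. Since $E\bar V\le0$ and $z_{1-\alpha}>0$, the rejection probability is at most $\Pr\{\xi>(1-\varepsilon)z_{1-\alpha}\}+o(1)$. Let $I\to\infty$ and then $\varepsilon\to0$. Q.E.D.

## References

Balaji, G. and Lehmann, B. (2026). Combining confidence intervals across data sources for partially identified causal effects. arXiv:2612.04164.

Bauer, P. and Köhne, K. (1994). Evaluation of experiments with adaptive interim analyses. *Biometrics* 50, 1029–1041.

Fisher, R. A. (1932). *Statistical Methods for Research Workers*, 4th ed. Oliver and Boyd.

Fogarty, C. B. (2023). Testing weak nulls in matched observational studies. *Biometrics* 79. Numbering follows arXiv:1908.07352.

Gastwirth, J. L., Krieger, A. M. and Rosenbaum, P. R. (2000). Asymptotic separability in sensitivity analysis. *Journal of the Royal Statistical Society, Series B* 62, 545–555.

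Littell, R. C. and Folks, J. L. (1973). Asymptotic optimality of Fisher's method of combining independent tests II. *Journal of the American Statistical Association* 68, 193–194.

Pawel, S., Roos, M. and Held, L. (2025). Combined $p$-value functions for compatible effect estimation and hypothesis testing in drug regulation. arXiv:2503.10246.

Rosenbaum, P. R. (2002). *Observational Studies*, 2nd ed. Springer.

Singh, K., Xie, M. and Strawderman, W. E. (2005). Combining information from independent sources through confidence distributions. *Annals of Statistics* 33, 159–183.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association* 101, 1619–1637.

Yu, R., Karmakar, B., Vandeleest, J. and Schwarz, E. B. (2024). Using a two-parameter sensitivity analysis framework to efficiently combine randomized and non-randomized studies. arXiv:2412.03731.
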